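\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\Q}{\mathbf{Q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Ho}{\mathcal{H}_{\mathrm{orig}}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Limits of the Synthetic Control Method\\ under Divergent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how many control units the synthetic control (SC) method needs when the common factors may diverge at arbitrary rates. The model has a fixed number $F$ of factors, arbitrary bounded loadings, unit-variance shocks that are uncorrelated across units, and a treated unit drawn at random from $J+1$ units. Let $q_1\ge\dots\ge q_F$ be the eigenvalues of the second-moment matrix $\Q$ of the factors, with $q_1$ bounded away from zero, and let
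\[
\Phi(\Q)=\Big[1+\min\big\{\log(q_1/q_2),\sqrt{q_2}\big\}\Big]^{1/2}\prod_{r=2}^F(1+q_r)^{1/4}.
\]
As $J\to\infty$, the risk-minimizing convex weight is diluted and asymptotically unbiased for all loadings if and only if $\Phi(\Q)=o(J)$. This follows from matching finite-sample upper and lower bounds. Next, suppose that the posttreatment factor matrix is only known to be at most $\kappa$ times the pretreatment matrix $\Q_0$, where $\liminf\kappa>1$, and that sampling error is $o_p(1/\kappa)$. The SC estimator is then asymptotically optimal throughout this class if and only if $\kappa\Phi(\kappa\Q_0)=o(J)$. For nondegenerate loadings, we also find the least amount of negative weighting that makes the optimal excess risk vanish regardless of factor strength.
\end{abstract}

\section{Introduction}

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al.\ (2010) predicts the untreated outcome of one unit by a convex combination of control units. In a factor model, the weights have two tasks. They must reproduce the loadings of the treated unit, and they must be spread widely enough to average out the shocks of the controls. With few controls these tasks conflict, and the estimator is biased (Ferman and Pinto, 2021). Ferman (2021) shows that the bias disappears as the number $J$ of controls grows, provided that \emph{diluted} weights, whose Euclidean norm tends to zero, can reproduce the loadings.

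Zhang, Wang and Zhang (2022), henceforth ZWZ, study the weight that minimizes the posttreatment risk. They propose a condition under which this weight is diluted and unbiased, and they give conditions under which the SC estimator attains the minimal risk asymptotically. Both results restrict the factors. The first bounds the eigenvalues of their second-moment matrix. The second requires their average squared length to agree before and after treatment up to $O(T_0^{-1/2})$, where $T_0$ is the number of pretreatment periods. ZWZ observe that this admits some divergent factors but generally excludes a linear trend. We ask how far the two restrictions can be relaxed.

Bounds on the moments of the loadings cannot guarantee dilution for every treated unit, since one unit may be unlike almost all the others. We therefore count the units for which the method fails. Equivalently, we draw the treated unit at random, as in the design-based analysis of Bottmer et al.\ (2024). The number $F$ of factors is fixed, the loadings are bounded but otherwise arbitrary, and the shocks have unit variance and are uncorrelated across units. We obtain three results.

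First, we find the worst-case share of units whose best convex weight has an excess risk of order at least $\eps$. For $1/J\le\eps\le\min\{1,q_1\}$, this share is of order
\[
\min\left\{1,\frac{\Phi(\Q/\eps)}{J\eps}\right\},
\]
with $\Phi$ as in the abstract and constants that depend only on $F$. Thus, when $q_1$ is bounded away from zero, $\Phi(\Q)=o(J)$ is necessary and sufficient for dilution to hold for all loadings. One divergent factor is harmless, however fast it grows. Each further factor multiplies the required number of controls by the fourth root of its strength, and a gap between the two largest eigenvalues costs at most the square root of a logarithm. With linear and quadratic trends and comparable numbers of pre- and posttreatment periods, for example, the threshold is $\sqrt{T_0\log T_0}$ controls.

Second, we replace the stability of the factors by the one-sided bound $\Q_1\preceq\kappa\Q_0$, where $\Q_0$ and $\Q_1$ are the pre- and posttreatment factor matrices and $\liminf\kappa>1$. Suppose that the factors do not vanish, $J\to\infty$, and sampling error is $o_p(1/\kappa)$. Then the SC estimator is asymptotically optimal for all loadings and all such $\Q_1$ exactly when $\kappa\Phi(\kappa\Q_0)=o(J)$. This covers linear trends. For bounded and nonsingular $\Q_0$, it allows the second moments of the factors to grow after treatment by any multiple $o(J^{4/(F+3)})$, and by no more.

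Third, ZWZ permit weights as low as $-C_{\mathrm L}$. For $F\ge2$ and nondegenerate loadings, we show that the optimal excess risk vanishes for factors of every strength exactly when $C_{\mathrm L}J^{(F+1)/(F-1)}\to\infty$.

Earlier work controls the position of the treated unit by assumption. Ferman (2021) verifies his dilution assumption for loadings drawn from a fixed finite set, with factors whose second moments converge. Liao et al.\ (2025) obtain diversified weights under a group structure. Spruk (2026) studies the bias that common shocks cause when a given treated unit lies outside the convex hull of the controls. The regret bounds of Chen (2023) require no factor model, but they concern bounded outcomes and an average over treatment dates. We know of no earlier necessary and sufficient condition that links the number of controls to the growth of the factors.

Our proofs use ideas from convex geometry. Averages with capped weights form the zonoid regions of Koshevoy and Mosler (1997). Arguments related to our counting step appear in work on robust coresets (Agarwal et al., 2008) and on halfspace depth with a margin (Hayakawa et al., 2023). When all factors are equally strong, our exponents derive from that of Dudley (1974) for approximating a convex body by a polytope. Curtin et al.\ (2019) meet the corresponding planar exponent in a coreset lower bound built from points on a circle.

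The main difficulty lies in factors of unequal strength. The related bounds for elongated bodies are stated in terms of surface area, intrinsic volumes or volume (Arya et al., 2012; Bonnet, 2016; Arya and Mount, 2023). They grow polynomially with the longest axis, and so cannot yield $\Phi$. We borrow from Arya et al.\ (2012) the idea of pairing each local piece of a convex body with its polar. We weight the pairs by direction, and we construct a configuration that attains the resulting bound.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model framework}\label{sec:model}

There are $J+1$ units, observed over $T_0$ pretreatment periods $\calT_0=\{-T_0+1,\dots,0\}$ and $T_1$ posttreatment periods $\calT_1=\{1,\dots,T_1\}$. The untreated outcomes are
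\[
y^N_{i,t}=\delta_t+\blam_t^\top\bmu_i+\epsilon_{i,t},\qquad i\in\{0,\dots,J\},
\]
with factors $\blam_t\in\R^F$ and loadings $\bmu_i\in\R^F$. A unit fixed effect is the loading on a constant factor. We do not include observed covariates. The treated unit is denoted by $I$.

\begin{condition}\label{c:model}
(i) The number $F$ is fixed. The quantities $\delta_t$, $\blam_t$ and $\bmu_i$ are nonrandom, and $\|\bmu_i\|\le1$ for all $i$.
(ii) At each date, the shocks $\epsilon_{i,t}$ have mean zero and variance one and are uncorrelated across units.
(iii) The index $I$ is uniform on $\{0,\dots,J\}$ and independent of the shocks.
\end{condition}

Condition~\ref{c:model} is maintained throughout. Up to a choice of scale, parts (i) and (ii) describe the setting in which ZWZ discuss dilution. Under part (iii), a probability over $I$ is a share of units, or equivalently a share of placebo analyses. Our upper bounds on such probabilities remain valid, up to a factor $M$, when assignment depends on the loadings and no unit is treated with probability above $M/(J+1)$.

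If unit $i$ is treated, a weight is a vector $\w=(w_j)_{j\ne i}$ in $\Ho=\{\w\in[0,1]^J:\sum_jw_j=1\}$. The SC weight $\widehat\w_i$ is any minimizer over $\Ho$ of
\[
L^{(i)}_{T_0}(\w)=\frac1{T_0}\sum_{t\in\calT_0}\Big(y^N_{i,t}-\sum_{j\ne i}w_jy^N_{j,t}\Big)^2.
\]
For a positive semidefinite matrix $\Q$, write $\|x\|_\Q^2=x^\top\Q x$ and define
\[
\bb_i(\w)=\sum_{j\ne i}w_j(\bmu_i-\bmu_j),\qquad G_i(\w;\Q)=\|\bb_i(\w)\|_\Q^2+\|\w\|^2.
\]
Let $\Q_s=T_s^{-1}\sum_{t\in\calT_s}\blam_t\blam_t^\top$ for $s=0,1$. The risk of a weight whose entries sum to one is
\begin{equation}\label{eq:risk}
R^{(i)}_{T_s}(\w)=\frac1{T_s}\sum_{t\in\calT_s}\mathbb E\Big(y^N_{i,t}-\sum_{j\ne i}w_jy^N_{j,t}\Big)^2=1+G_i(\w;\Q_s).
\end{equation}
It is the sum of the variance of the treated unit's own shock, the mean squared bias, and the variance contributed by the controls. As in ZWZ, the risk of an estimated weight means the function \eqref{eq:risk} evaluated at that weight.

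Let $\w_i(\Q)$ be the unique minimizer of $G_i(\cdot\,;\Q)$ over $\Ho$. We call the minimum $\calE_i(\Q)$ the \emph{excess risk}. The optimal weight of ZWZ is $\w_i(\Q_1)$.

Finally, let $q_1\ge\dots\ge q_F\ge0$ be the eigenvalues of $\Q$ and set
\begin{equation}\label{eq:phi}
\Phi(\Q)=\Big[1+\min\big\{\log(q_1/q_2),\sqrt{q_2}\big\}\Big]^{1/2}\prod_{r=2}^F(1+q_r)^{1/4},
\end{equation}
with $\Phi(\Q)=1$ if $F=1$ or $q_2=0$. It follows from the definition that
\begin{equation}\label{eq:scale}
1\le\Phi(\Q)\le\Phi(a\Q)\le a^{F/4}\Phi(\Q)\qquad\text{for all }a\ge1.
\end{equation}

\section{Theoretical results}\label{sec:theory}

We begin with the optimal weight, turn to the estimated weight, and then allow negative weights. Limits are taken as $T_0\to\infty$, and everything except $F$ may depend on $T_0$.

\subsection{Dilution of the optimal weight}

Displays (9) and (10) of ZWZ bound, from above and away from zero, the eigenvalues of $\Q_1$ and of the second-moment matrix of the control loadings. Their Online Appendix deduces dilution when the Lagrange multiplier term vanishes, and remarks that more may be needed otherwise. More is indeed needed. Take $F=1$, $\Q_1=1$ and $\mu_0=\mu_1=1$, and divide the other units equally between the loadings $0$ and $-1$. Both displays hold, and unit $0$ lies in the convex hull of its controls. Yet $\calE_0(\Q_1)\ge\min_\theta\{(1-\theta)^2+\theta^2\}=1/2$ for every $J$. By \eqref{eq:kkt} below, the optimal weight on unit $1$ is at least $1/2$.

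Only two units are affected in this example. Our first theorem determines how many can be affected in general. Call the loadings \emph{$\gamma$-nondegenerate} if the empirical covariance matrix of $\bmu_0,\dots,\bmu_J$ has smallest eigenvalue at least $\gamma$. For fixed $\gamma>0$ and large $J$, such loadings satisfy display (9) of ZWZ whichever unit is treated.

\begin{theorem}\label{th:dilution}
Under Condition~\ref{c:model}, there are constants $c,C>0$, depending only on $F$, such that the following holds for every positive semidefinite $\Q$. Let
\[
p(\eps)=\min\left\{1,\frac{\Phi(\Q/\eps)}{J\eps}\right\}.
\]
\begin{enumerate}
\item[(i)] For all $J\ge1$, all $\eps\in(0,1]$ and all loadings, $\Pr\{\calE_I(\Q)>\eps\}\le C\,p(\eps)$.
\item[(ii)] If $J\ge C$ and $1/J\le\eps\le\min\{1,q_1\}$, there are $c$-nondegenerate loadings for which
\[
\Pr\Big\{\|\w_I(\Q)\|^2\ge c\eps\ \text{ and }\ \|\bb_I(\w_I(\Q))\|_\Q^2\ge c\eps\Big\}\ge c\,p(\eps).
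\]
\end{enumerate}
\end{theorem}

Part (ii) bounds the variance and the bias of the optimal weight separately. Since their sum is the smallest possible, it also bounds the risk of every other convex weight, including those used in matching and in normalized inverse probability weighting.

\begin{corollary}\label{cor:dilution}
Suppose that Condition~\ref{c:model} holds, $J\to\infty$, and $\liminf q_1>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Phi(\Q)=o(J)$;
\item[(b)] $\|\w_I(\Q)\|\pto0$ for every sequence of loadings;
\item[(c)] $\|\bb_I(\w_I(\Q))\|_\Q\pto0$ for every sequence of loadings.
\end{enumerate}
\end{corollary}

Corollary~\ref{cor:dilution} shows how far the eigenvalue bounds of ZWZ can be relaxed for a random treated unit. The smallest eigenvalues of the factors and of the loadings need no lower bound, and the upper bound on the factors can be weakened to (a) but no further. Taking $\Q$ to be the identity shows that the dilution assumption of Ferman (2021) holds in probability for arbitrary bounded loadings as soon as $J\to\infty$.

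The form of $p(\eps)$ has a simple reading. A variance of $\eps$ requires weight on at least $1/\eps$ controls. The worst case therefore consists of clusters of about $1/\eps$ units, each at distance of order $\sqrt\eps$ from the convex hull of the rest in the norm $\|\cdot\|_\Q$. The number of clusters that can be arranged in this way is of order $\Phi(\Q/\eps)$. A line has only two ends, however long it is, which explains why the strongest factor is absent from the product in \eqref{eq:phi}.

\subsection{Asymptotic optimality of the SC estimator}

Let $\boldsymbol\epsilon_j\in\R^{T_0}$ collect the pretreatment shocks of unit $j$. Let $\mathbf P$ be the orthogonal projection onto the span of the $F$ pretreatment factor paths. We measure sampling error by
\[
\zeta=\max\left\{\max_{j,l}\big|T_0^{-1}\boldsymbol\epsilon_j^\top\boldsymbol\epsilon_l-\mathbf 1\{j=l\}\big|,\ \max_jT_0^{-1/2}\|\mathbf P\boldsymbol\epsilon_j\|\right\}.
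\]
This quantity involves neither the loadings nor the scale of the factors.

\begin{condition}\label{c:kappa}
We have $J\to\infty$, $T_1\ge F$, $\liminf\lambda_{\max}(\Q_0)>0$ and $\liminf\kappa>1$.
\end{condition}

The sequence $\kappa$ will bound the growth of the factors after treatment, and it may diverge. The requirement $T_1\ge F$ only ensures that every positive semidefinite matrix can occur as $\Q_1$. In particular, $T_1$ may be fixed.

\begin{condition}\label{c:zeta}
$\kappa\zeta\pto0$.
\end{condition}

For bounded $\kappa$, Condition~\ref{c:zeta} is similar to Assumption~3.4 of Ferman (2021). Suppose that the shocks are independent across units and dates, with uniformly bounded fourth moments. The diagonal terms and the projection terms in $\zeta$ then have second moments $O(T_0^{-1})$, and the off-diagonal terms have fourth moments $O(T_0^{-2})$. A union bound gives $\zeta=O_p(\sqrt{J/T_0})$, so $\kappa^2J=o(T_0)$ suffices. For independent Gaussian shocks, exponential tail bounds show that $\kappa^2\log J=o(T_0)$ suffices.

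\begin{theorem}\label{th:opt}
Under Conditions~\ref{c:model}--\ref{c:zeta}, the relation
\begin{equation}\label{eq:opt}
\frac{R^{(I)}_{T_1}(\widehat\w_I)}{\inf_{\w\in\Ho}R^{(I)}_{T_1}(\w)}\pto1
\end{equation}
holds for every sequence of loadings and every sequence $\Q_1\preceq\kappa\Q_0$ if and only if
\begin{equation}\label{eq:threshold}
\kappa\,\Phi(\kappa\Q_0)=o(J).
\end{equation}
If \eqref{eq:threshold} holds, then moreover $R^{(I)}_{T_1}(\widehat\w_I)\pto1$. If it fails, then \eqref{eq:opt} fails for $\Q_1=\kappa\Q_0$ and some $c$-nondegenerate loadings, where $c>0$ depends only on $F$.
\end{theorem}

The argument of ZWZ rests on the pre- and posttreatment risks being uniformly close, and it applies to a given treated unit and to fixed $J$. In Theorem~\ref{th:opt}, the two risks may differ greatly. Optimality comes instead from a supply of controls large enough that almost no bias is left for the change in the factors to magnify. The converse shows that this supply is needed. Unless $\Phi(\Q_0)=o(J)$, a permanent rise of one percent in the second moments of the factors can destroy asymptotic optimality for a positive share of the units.

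\subsection{Negative weights}

ZWZ also consider the larger set $\calH=\{\w\in[-C_{\mathrm L},C_{\mathrm U}]^J:\sum_jw_j=1\}$. We take $C_{\mathrm U}\ge1$ and let $C_{\mathrm L}$ depend on $J$. The total negative weight is then at most $\eta=JC_{\mathrm L}$.

\begin{theorem}\label{th:negative}
Suppose that Condition~\ref{c:model} holds, $C_{\mathrm U}\ge1$ and $0<\eta\le1$. For $\eps\in(0,1]$, let $p_\eta(\eps)=\min\{1,\eta^{-(F-1)/2}/(J\eps)\}$.
\begin{enumerate}
\item[(i)] If the loadings are $\gamma$-nondegenerate, then with probability at least $1-C_\gamma\,p_\eta(\eps)$ some $\w\in\calH$ satisfies $\bb_I(\w)=0$ and $\|\w\|^2\le\eps$. The constant $C_\gamma$ depends only on $F$ and $\gamma$.
\item[(ii)] There are $c,C>0$, depending only on $F$, such that the following holds if $J\ge C$, $\eta\le c$ and $\eps\ge1/J$. For some $c$-nondegenerate loadings, with probability at least $c\,p_\eta(\eps)$, every $\w\in\calH$ satisfies $\|\bb_I(\w)\|\ge2\eta$ or $\|\w\|^2\ge\eps/4$.
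\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:negative}
Suppose that Condition~\ref{c:model} holds, $F\ge2$, $C_{\mathrm U}\ge1$ and $J\to\infty$. Then $\inf_{\w\in\calH}G_I(\w;\Q)\pto0$ for every sequence $\Q$, every fixed $\gamma>0$ and every sequence of $\gamma$-nondegenerate loadings if and only if
\[
C_{\mathrm L}\,J^{(F+1)/(F-1)}\to\infty.
\]
\end{corollary}

A vanishing amount of extrapolation can therefore remove the dependence on factor strength. The last two results concern the best weight in $\calH$ and make no claim about its estimation.

\section{Examples}\label{sec:examples}

Table~\ref{tab:phi} evaluates \eqref{eq:phi} for three patterns of growth. By Corollary~\ref{cor:dilution}, $J$ must be of larger order than the entry in the second column.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Eigenvalues of $\Q$ & Order of $\Phi(\Q)$\\
\midrule
One of arbitrary size, the rest bounded & $1$\\
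$d\ge1$ of order $T_0$, the rest bounded & $T_0^{(d-1)/4}$\\
Of orders $T_0^{2d},T_0^{2d-2},\dots,T_0^2,1$, with $d\ge2$ & $T_0^{d(d-1)/4}\sqrt{\log T_0}$\\
\bottomrule
\end{tabular}
\caption{The number of control units at which dilution sets in}
\label{tab:phi}
\end{table}

\subsection{Polynomial trends}

Let $\blam_t=(1,t,\dots,t^d)^\top$ and $T_1=O(T_0)$, and suppose that $\zeta\pto0$. Write $\mathbf D=\operatorname{diag}(1,T_0,\dots,T_0^d)$. The matrix $\mathbf D^{-1}\Q_0\mathbf D^{-1}$ converges to the Gram matrix of the monomials on $[-1,0]$, which is positive definite, and $\mathbf D^{-1}\Q_1\mathbf D^{-1}$ is bounded. Hence $\kappa$ can be taken constant, and the eigenvalues of $\Q_0$ are of orders $T_0^{2d},\dots,T_0^2,1$.

For $d=1$, which gives fixed effects and unit-specific linear trends, \eqref{eq:opt} holds as soon as $J\to\infty$, however slowly. For $d=2$, it holds if $J/\sqrt{T_0\log T_0}\to\infty$. When $T_1$ has the same order as $T_0$, the eigenvalues of $\Q_1$ have the same orders as those of $\Q_0$. If in that case $d=2$ and $J=O(\sqrt{T_0\log T_0})$, Theorem~\ref{th:dilution}(ii) gives loadings for which even the optimal weight stays biased and undiluted for a positive share of the units.

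\subsection{Bounded factors}

Suppose that the eigenvalues of $\Q$ are bounded and bounded away from zero, as in display (10) of ZWZ. Then $\Phi(\Q/\eps)$ is of order $\eps^{-(F-1)/4}$, and Theorem~\ref{th:dilution} gives
\[
\|\w_I(\Q)\|+\|\bb_I(\w_I(\Q))\|=O_p\big(J^{-2/(F+3)}\big).
\]
Neither term has a better worst-case rate. For comparison, ZWZ obtain the rates $J^{-1/2}$ and $J^{-1}$ for the two terms when the multiplier term vanishes. If $\Q_0$ satisfies the same eigenvalue bounds, \eqref{eq:threshold} becomes $\kappa=o(J^{4/(F+3)})$.

\section{Conclusion}\label{sec:conclusion}

For a random treated unit, one explicit function of the factor eigenvalues governs both the dilution of the optimal convex weight and the asymptotic optimality of the SC estimator under changing factors. The SCM tolerates a single trend of any strength. Further trends must be paid for with more control units or with a small amount of negative weight.

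The lower bounds are worst cases over loadings, so a particular donor pool may need fewer controls. The upper bounds concern most units and do not certify a treated unit that was selected for being extreme. We have also kept $F$ fixed and have not sought the weakest condition on sampling error.

\newpage
\appendix
\numberwithin{equation}{section}
\section*{APPENDIX}

Throughout, $c$ and $C$ denote positive constants that depend only on $F$ and may change from line to line. We write $B$ for the closed Euclidean unit ball, $e_r$ for the coordinate vectors, and $|A|$ for the volume of a set $A$ in its ambient space. The polar of $A$ is $A^\circ=\{v:v^\top x\le1\text{ for all }x\in A\}$. The restriction $\|\bmu_i\|\le1$ is invariant under rotations, so we may take $\Q=\operatorname{diag}(q_1,\dots,q_F)$.

\section{Proof of Theorem~\ref{th:dilution} and Corollary~\ref{cor:dilution}}

\subsection{The upper bound}

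Call points $z_1,\dots,z_N$ \emph{$h$-exposed} if there are unit vectors $u_1,\dots,u_N$ such that
\[
u_s^\top(z_s-z_l)>h\qquad\text{for all }l\ne s.
\]
Let $N(K,h)\ge1$ be the largest size of an $h$-exposed family in a nonempty bounded set $K$.

\begin{lemma}\label{lem:count}
Let $x_0,\dots,x_J\in K$, let $h>0$, and let $k\ge1$ be an integer. For all but at most $2kN(K,h)$ indices $i$, there is $\w\in\Ho$ with $\max_jw_j\le1/k$ and $\|x_i-\sum_{j\ne i}w_jx_j\|\le h$.
\end{lemma}

\begin{proof}
If $k>J$, there are at most $k$ indices in all, so assume $k\le J$. Let $S$ be the set of exceptional indices. For $i\in S$, let $Z_i$ be the convex hull of all averages of $k$ points $x_j$ with distinct indices $j\ne i$. Each point of $Z_i$ is a convex combination with weights at most $1/k$, so $x_i$ is at distance more than $h$ from $Z_i$. There is therefore a unit vector $u_i$ with $u_i^\top(x_i-z)>h$ for all $z\in Z_i$. At most $k-1$ indices $j\ne i$ satisfy $u_i^\top(x_i-x_j)\le h$, since otherwise the average of $k$ of them would violate this inequality.

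Join each $i\in S$ by an edge to every such $j$ in $S$. Any $m$ vertices of the resulting graph span at most $(k-1)m$ edges, so every induced subgraph has a vertex of degree at most $2k-2$. Repeatedly select such a vertex and delete it together with its neighbors. This gives an independent set with at least $\#S/(2k-1)$ elements, and the corresponding points are $h$-exposed.
\end{proof}

\begin{lemma}\label{lem:geometry}
Let $F\ge2$, $a_1\ge\dots\ge a_F\ge1$ and $K=\prod_{r=1}^F[-a_r,a_r]$. Then
\[
N(K,1)^2\le C\min\{1+\log(a_1/a_2),\,a_2\}\prod_{r=2}^Fa_r.
\]
\end{lemma}

\begin{proof}
We use a weak form of Mahler's classical inequality. If $A\subset\R^d$ is a convex body with $0$ in its interior, then
\begin{equation}\label{eq:mahler}
|A|\,|A^\circ|\ge2^d/(d!)^2.
\end{equation}
To verify this, choose $y_1,\dots,y_d\in A$ to maximize $\Delta=|\det(y_1,\dots,y_d)|$. Then $|A|\ge\Delta/d!$. By Cramer's rule, every point of $A$ has the form $\sum_rt_ry_r$ with $|t_r|\le1$. Hence $A^\circ$ contains $\{v:\sum_r|v^\top y_r|\le1\}$, whose volume is $2^d/(d!\Delta)$.

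Let $z_1,\dots,z_N\in K$ be $1$-exposed, and write $g_{sl}=u_s^\top(z_s-z_l)>1$ for $l\ne s$. We prove the two bounds in turn.

\medskip
\emph{The logarithmic bound.}
Let $D=\conv\{\pm a_re_r:1\le r\le F\}$. Its support function is $\omega(u)=\max_ra_r|u_r|$, and $\omega_s:=\omega(u_s)\ge F^{-1/2}$. Classify the points by the coordinate at which this maximum is attained and by its sign. At the cost of a factor $2F$ in $N$, and after a reflection, we may assume that $\omega_s=a_mu_{s,m}$ for one $m$ and all $s$. Define
\[
A_s=\conv\Big(\big\{(z_l-z_s)/g_{sl}:l\ne s\big\}\cup B\cup\omega_s^{-1}D\Big),\qquad P_s=z_s+\tfrac18A_s.
\]
Then $P_s\subset CK$, and $|u_s^\top y|\le1$ for all $y\in A_s$.

We claim that the projections of the sets $P_s$ along $e_m$ are disjoint. Consider the affine functions
\[
\ell_s(x)=\{u_s^\top(x-z_s)+\tfrac12\}/\omega_s.
\]
If $x\in P_s$, then $\ell_s(x)\ge3/(8\omega_s)$. We can also write $x=\bar x+y/8+y'/(8\omega_s)$, where $y\in B$, $y'\in D$, and $\bar x$ is a convex combination of $z_1,\dots,z_N$ with weight at least $7/8$ on $z_s$. For $l\ne s$ this gives $u_l^\top(\bar x-z_l)\le-7/8$, and therefore
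\[
\ell_l(x)\le\frac{-7/8+1/8+1/2}{\omega_l}+\frac1{8\omega_s}<\ell_s(x).
\]
Thus $\ell_s-\ell_l$ is positive on $P_s$ and negative on $P_l$. It does not depend on $x_m$, because both functions have coefficient $1/a_m$ on that coordinate. This proves the claim.

A line parallel to $e_m$ meets $P_s$ in a segment of length at most $1/(4u_{s,m})=a_m/(4\omega_s)$. The projections have total volume at most $C\prod_{r\ne m}a_r$. Hence
\begin{equation}\label{eq:primal}
\sum_s\omega_s|A_s|\le C\prod_{r=1}^Fa_r.
\end{equation}

Next let $U_s=u_s+\frac12A_s^\circ$. Every $v\in A_s^\circ$ satisfies $\|v\|\le1$, $\omega(v)\le\omega_s$ and $v^\top(z_l-z_s)\le g_{sl}$. Every $u\in U_s$ therefore satisfies $\|u\|\le2$, $\omega(u)\le2\omega_s$ and $u^\top z_s>u^\top z_l$ for all $l\ne s$. The last property makes the sets $U_s$ disjoint. Consequently,
\begin{align}
\sum_s\frac{|A_s^\circ|}{\omega_s}
&\le C\int_{[-2,2]^F}\frac{du}{\omega(u)}
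\le C\int_0^2\!\!\int_0^2\frac{dv_1\,dv_2}{a_1v_1+a_2v_2}\nonumber\\
&=\frac C{a_1}\int_0^2\log\Big(1+\frac{2a_1}{a_2v_2}\Big)dv_2
\le C\,\frac{1+\log(a_1/a_2)}{a_1}.\label{eq:dual}
\end{align}
By \eqref{eq:mahler} and the Cauchy--Schwarz inequality, $N^2$ is at most $C$ times the product of the left sides of \eqref{eq:primal} and \eqref{eq:dual}. This is the first bound.

\medskip
\emph{The bound that does not involve $a_1$.}
Return to the original family. At the cost of a factor $2$, and after a reflection, assume that $u_{s,1}\ge0$ for all $s$. Order the points so that $z_{1,1}\ge z_{2,1}\ge\dots\ge z_{N,1}$. Let $\tilde z_s,\tilde u_s\in\R^{F-1}$ be obtained by deleting the first coordinate. For $l<s$ we have $u_{s,1}(z_{s,1}-z_{l,1})\le0$, so
\[
\tilde g_{sl}:=\tilde u_s^\top(\tilde z_s-\tilde z_l)>1.
\]
(Such sequences are the convexified packings of Artstein et al., 2004.) In $\R^{F-1}$, define
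\[
\tilde A_s=\conv\Big(\big\{(\tilde z_l-\tilde z_s)/\tilde g_{sl}:l<s\big\}\cup B\Big).
\]
The function $x\mapsto\tilde u_s^\top(x-\tilde z_s)$ is at least $-1/4$ on $\tilde z_s+\frac14\tilde A_s$. For $l<s$, it is below $-3/4$ on $\tilde z_l+\frac14\tilde A_l$, since this set lies in $\conv\{\tilde z_1,\dots,\tilde z_l\}+\frac14B$. The sets $\tilde z_s+\frac14\tilde A_s$ are thus disjoint. They lie in $\prod_{r\ge2}[-2a_r,2a_r]$, so $\sum_s|\tilde A_s|\le C\prod_{r\ge2}a_r$.

If $u\in\tilde u_s+\frac12\tilde A_s^\circ$, then $\|u\|\le2$ and $u^\top\tilde z_s>u^\top\tilde z_l+1/2$ for all $l<s$. Since $|u^\top\tilde z_s|\le2\sqrt F\,a_2$, a given $u$ belongs to at most $1+8\sqrt F\,a_2$ of these sets. Hence $\sum_s|\tilde A_s^\circ|\le Ca_2$. Another application of \eqref{eq:mahler} and the Cauchy--Schwarz inequality gives $N^2\le Ca_2\prod_{r\ge2}a_r$.
\end{proof}

Rescaling by $h$ and applying Lemma~\ref{lem:geometry} with $a_r=\max\{1,\sqrt{q_r}/h\}$, we obtain
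\begin{equation}\label{eq:N}
N(\Q^{1/2}B,h)\le C\,\Phi(\Q/h^2).
\end{equation}
Indeed, if $q_2\ge h^2$, the minimum in the lemma is at most the bracket in the definition of $\Phi(\Q/h^2)$, and otherwise it equals one. Inequality \eqref{eq:N} also holds for $F=1$, where an exposed family has at most two points.

Now apply Lemma~\ref{lem:count} to $x_i=\Q^{1/2}\bmu_i$, with $h^2=\eps/2$ and $k=\lceil2/\eps\rceil\le3/\eps$. Each nonexceptional unit has $\calE_i(\Q)\le h^2+1/k\le\eps$. By \eqref{eq:N} and \eqref{eq:scale}, there are at most $C\Phi(\Q/\eps)/\eps$ exceptional units. This proves part (i) of the theorem.

\subsection{The lower bound}\label{sec:lower}

\begin{lemma}\label{lem:construction}
There are $c_0,h_0\in(0,1]$, depending only on $F$, with the following property. If $q_1\ge1$, then $B$ contains a cube $\mathcal C$ of side $c_0$ and $N\ge c\,\Phi(\Q)$ pairs of points $(m_s,m_s')$ such that $\|m_s-m_s'\|_\Q\le1$ and, for some unit vectors $u_s$,
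\begin{equation}\label{eq:margin}
u_s^\top\Q^{1/2}(m_s-m)\ge h_0\quad\text{for all }m\in\{m_l:l\ne s\}\cup\{m_1',\dots,m_N'\}\cup\mathcal C.
\end{equation}
\end{lemma}

\begin{proof}
Let $a_r=\sqrt{q_r}$. It suffices to construct the points and a cube of side one inside $CB$, with margin at least $1/(6\sqrt F)$ in \eqref{eq:margin}, and then to divide everything by $C$.

If $F=1$ or $a_2<1$, then $\Phi(\Q)\le C$. In this case take $N=1$, $m_1=0$, $m_1'=e_1/a_1$, $u_1=-e_1$ and $\mathcal C=[1,2]^F$.

Now suppose that $a_2\ge1$. Set
\[
L=\max\big\{1,\min\{\log(a_1/a_2),a_2\}\big\},\qquad\rho=a_2/L,
\]
so that $1\le\rho\le a_2$ and $\rho\exp(L)\le3a_1$. On $\{x:x_1>0\}$, consider the convex function
\[
g(x)=-\rho\log(x_1/\rho)-x_2+\sum_{r\ge3}\frac{x_r^2}{\max\{a_r,1\}}.
\]
Let $z_1,\dots,z_N$ be the solutions of $g(x)=0$ with
\[
x_1=\rho\exp(n_1/\sqrt\rho),\qquad x_r=n_r\sqrt{a_r}\quad(r\ge3),
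\]
where $n_1$ and $n_r$ run over the integers in $[0,L\sqrt\rho]$ and $[0,\sqrt{a_r}]$. Then
\[
N\ge\sqrt{La_2}\,\prod_{r\ge3}\max\{1,a_r\}^{1/2}\ge c\,\Phi(\Q).
\]
These points satisfy $|z_{s,r}|\le Ca_r$ for every $r$, and $1\le\|\nabla g(z_s)\|\le2\sqrt F$. We can thus choose $m_s\in CB$ with $\Q^{1/2}m_s=z_s$. Put
\[
m_s'=m_s+e_2/a_2,\qquad u_s=\frac{\nabla g(z_s)}{\|\nabla g(z_s)\|},\qquad\mathcal C=[1,2]^F+4Fe_2.
\]

We check \eqref{eq:margin} for the three kinds of points. First let $l\ne s$ and $\vartheta=\log(z_{l,1}/z_{s,1})$. Since $g(z_s)=g(z_l)=0$,
\[
\nabla g(z_s)^\top(z_s-z_l)=\rho\{\exp(\vartheta)-1-\vartheta\}+\sum_{r\ge3}\frac{(z_{l,r}-z_{s,r})^2}{\max\{a_r,1\}}\ge\frac13.
\]
The inequality holds because either a term of the sum is at least one or $|\vartheta|\ge\rho^{-1/2}$, and because $\exp(\vartheta)-1-\vartheta\ge\min\{\vartheta^2,1\}/3$. Second, $\Q^{1/2}m_l'=z_l+e_2$ and $\partial g/\partial x_2=-1$, so $\nabla g(z_s)^\top(z_s-z_l-e_2)\ge1$ for every $l$, including $l=s$. Third, if $x\in\Q^{1/2}\mathcal C$, then $x_1\ge\rho$ and
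\[
g(x)\le4(F-2)a_2-(4F+1)a_2\le-1.
\]
Convexity then gives $\nabla g(z_s)^\top(z_s-x)\ge g(z_s)-g(x)\ge1$. Dividing the three bounds by $\|\nabla g(z_s)\|$ completes the proof.
\end{proof}

\emph{The configuration.}
Apply Lemma~\ref{lem:construction} to $\Q/\eps$, which is allowed because $\eps\le q_1$. Let
\[
k=\Big\lceil\frac1{16\eps}\Big\rceil,\qquad N'=\min\Big\{N,\Big\lfloor\frac{J+1}{4(k+1)}\Big\rfloor\Big\}.
\]
We have $1/16\le k\eps\le1$. Since $\eps\ge1/J$ and $J\ge C$, the floor is at least one. For each $s\le N'$, assign the loading $m_s$ to $k+1$ units and the loading $m_s'$ to another $k+1$ units. At least half of all units remain. Spread them as evenly as possible over the $2^F$ vertices of $\mathcal C$.

For $J\ge C$, each vertex receives a share of at least $2^{-F-2}$ of the units. The variance of the loadings in any direction is then at least $c_0^2/16$, so they are $c$-nondegenerate. Call the units at $m_1,\dots,m_{N'}$ \emph{outer}. Their share is
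\begin{equation}\label{eq:share}
\frac{(k+1)N'}{J+1}\ge\min\Big\{\frac{N}{16\eps(J+1)},\frac18\Big\}\ge c\min\Big\{1,\frac N{J\eps}\Big\},
\end{equation}
which is at least $c\,p(\eps)$.

\medskip
\emph{The optimal weight.}
For any loadings and any unit $i$, write $x_j=\Q^{1/2}\bmu_j$, $\w=\w_i(\Q)$, $\beta=\Q^{1/2}\bb_i(\w)$ and $\calE=\calE_i(\Q)$. The Karush--Kuhn--Tucker conditions state that $\beta^\top(x_i-x_j)+w_j\ge\nu$ for some $\nu$ and all $j\ne i$, with equality when $w_j>0$. Multiplying by $w_j$ and summing shows that $\nu=\calE$. Hence
\begin{equation}\label{eq:kkt}
w_j=\max\{0,\ \calE-\beta^\top(x_i-x_j)\}.
\end{equation}

Now let $i$ be an outer unit with loading $m_s$, and put $h=h_0\sqrt\eps$. By \eqref{eq:kkt}, each of the $k$ controls with the same loading receives weight $\calE$. Their total weight is $\theta=k\calE\le1$. Every other control satisfies $u_s^\top(x_i-x_j)\ge h$, so $\|\beta\|\ge(1-\theta)h$. Since $1/k\ge\eps\ge h^2$,
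\[
\calE\ge(1-\theta)^2h^2+\theta^2/k\ge h^2/2,\qquad\text{and so}\qquad\|\w\|^2\ge k\calE^2\ge h_0^4\eps/64.
\]
The controls at $m_s'$ satisfy $\|x_i-x_j\|\le\sqrt\eps$. By \eqref{eq:kkt}, each has weight at least $\max\{0,\calE-\sqrt\eps\|\beta\|\}$. Therefore
\[
\|\beta\|\ge u_s^\top\beta\ge hk\big(\calE-\sqrt\eps\,\|\beta\|\big).
\]
As $hk\sqrt\eps\le1$, this gives $\|\beta\|\ge hk\calE/2\ge h_0^3\sqrt\eps/64$. Both inequalities in part (ii) thus hold for every outer unit, and the theorem follows from \eqref{eq:share}. \qed

\subsection{Proof of Corollary~\ref{cor:dilution}}

Under (a), inequality \eqref{eq:scale} gives $p(\eps)\to0$ for each fixed $\eps\in(0,1]$. Hence $\calE_I(\Q)\pto0$, which implies (b) and (c). If (a) fails, then $\Phi(\Q)/J$ is bounded away from zero along a subsequence. Fix $\eps\in(0,1]$ below $\liminf q_1$. Along that subsequence, $p(\eps)\ge\min\{1,\Phi(\Q)/J\}$ is bounded away from zero, and Theorem~\ref{th:dilution}(ii) contradicts both (b) and (c). \qed

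\section{Proof of Theorem~\ref{th:opt}}

Fix a unit $i$, and abbreviate $G_s(\w)=G_i(\w;\Q_s)$ and $R_s=1+G_s$. Each $G_s$ is a squared norm on $\R^J$. If $\Q_1\preceq\kappa\Q_0$ and $\kappa\ge1$, then $G_1\le\kappa G_0$.

We first control the estimation error. For $\w\in\Ho$, the vector of pretreatment residuals is the sum of two parts. The first lies in the range of $\mathbf P$ and has length $T_0^{1/2}\|\bb_i(\w)\|_{\Q_0}$. The second is $\boldsymbol\epsilon_i-\sum_jw_j\boldsymbol\epsilon_j$, whose coefficients have absolute sum two. Expanding the square gives
\[
|L^{(i)}_{T_0}(\w)-R_0(\w)|\le4\zeta\|\bb_i(\w)\|_{\Q_0}+4\zeta\le6\zeta R_0(\w).
\]
Let $\w^*=\w_i(\Q_0)$. On the event $\zeta\le1/12$, whose probability tends to one,
\[
R_0(\widehat\w_i)\le\frac{1+6\zeta}{1-6\zeta}R_0(\w^*)\le(1+24\zeta)R_0(\w^*).
\]
Since $\w^*$ minimizes the squared norm $G_0$ over a convex set, it follows that
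\begin{equation}\label{eq:estimation}
G_0(\widehat\w_i-\w^*)\le G_0(\widehat\w_i)-G_0(\w^*)\le24\zeta\{1+\calE_i(\Q_0)\}.
\end{equation}
This holds simultaneously for all $i$ and all loadings.

\medskip
\emph{Sufficiency.}
Assume \eqref{eq:threshold}. For fixed $\tau\in(0,1]$, Theorem~\ref{th:dilution}(i) with $\eps=\tau/\kappa$ and inequality \eqref{eq:scale} give
\[
\Pr\{\kappa\,\calE_I(\Q_0)>\tau\}\le C\tau^{-1-F/4}\,\frac{\kappa\Phi(\kappa\Q_0)}J\to0.
\]
By \eqref{eq:estimation}, with probability tending to one,
\[
1\le\inf_{\w\in\Ho}R^{(I)}_{T_1}(\w)\le R^{(I)}_{T_1}(\widehat\w_I)\le1+\kappa\,\calE_I(\Q_0)+24\kappa\zeta\{1+\calE_I(\Q_0)\}.
\]
The right side tends to one in probability by Condition~\ref{c:zeta}. This proves both \eqref{eq:opt} and $R^{(I)}_{T_1}(\widehat\w_I)\pto1$.

\medskip
\emph{Necessity.}
Suppose that \eqref{eq:threshold} fails, and pass to a subsequence along which $\kappa\Phi(\kappa\Q_0)/J$ is bounded away from zero. Fix $\underline q\in(0,1]$ below $\liminf\lambda_{\max}(\Q_0)$, and set $\eps=\max\{\underline q/\kappa,1/J\}$. For large $T_0$ we have $1/J\le\eps\le\underline q$. Use the configuration of Appendix~\ref{sec:lower} with $\Q=\Q_0$, and take $\Q_1=\kappa\Q_0$. The share of outer units is at least
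\[
c\,p(\eps)\ge c\min\{1,\kappa\Phi(\kappa\Q_0)/J\},
\]
which is bounded away from zero.

Let $i$ be an outer unit, and write $b=\|\bb_i(\w^*)\|_{\Q_0}^2$. Then $\kappa b\ge c\kappa\eps\ge c\underline q$. Let $\mathbf v$ put equal weights on the $k$ controls that share the loading of $i$. We have $\bb_i(\mathbf v)=0$, and \eqref{eq:kkt} gives
\[
\w^{*\top}(\mathbf v-\w^*)=\calE_i(\Q_0)-\|\w^*\|^2=b.
\]
Since $\|\mathbf v-\w^*\|^2\le2$, for every $\tau\in[0,1]$ we obtain
\begin{align*}
R_1\big(\w^*+\tau(\mathbf v-\w^*)\big)&=1+\kappa(1-\tau)^2b+\|\w^*\|^2+2\tau b+\tau^2\|\mathbf v-\w^*\|^2\\
&\le R_1(\w^*)-2\tau(\kappa-1)b+\tau^2(\kappa b+2).
\end{align*}
Choose $\tau=(\kappa-1)b/(\kappa b+2)$. Because $R_1(\w^*)\le\kappa b+2$,
\begin{equation}\label{eq:gap}
\frac{\inf_{\w\in\Ho}R_1(\w)}{R_1(\w^*)}\le1-\tau^2,\qquad\tau=\Big(1-\frac1\kappa\Big)\frac{\kappa b}{\kappa b+2}.
\end{equation}
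Here $\tau$ is bounded away from zero, uniformly over outer units.

It remains to replace $\w^*$ by $\widehat\w_i$. Outer units have $\calE_i(\Q_0)\le1$. The triangle inequality and \eqref{eq:estimation} therefore give, on the event $\zeta\le1/12$,
\[
\big|R_1(\widehat\w_i)^{1/2}-R_1(\w^*)^{1/2}\big|\le G_1(\widehat\w_i-\w^*)^{1/2}\le(48\kappa\zeta)^{1/2}.
\]
As $R_1\ge1$, we conclude that $R_1(\widehat\w_i)/R_1(\w^*)\pto1$ uniformly over outer units. By \eqref{eq:gap}, the ratio in \eqref{eq:opt} stays above a constant larger than one with probability bounded away from zero. \qed

\section{Proof of Theorem~\ref{th:negative} and Corollary~\ref{cor:negative}}

\emph{Part (i).}
We correct an approximately balancing convex weight by linear regression, as in the augmented SCM of Ben-Michael et al.\ (2021). By enlarging $C_\gamma$, we may assume that $J\ge8/\gamma$. For a unit $i$, let $\bar\bmu$ and $\mathbf S$ be the mean and the covariance matrix of the $J$ control loadings. If $\mathbf S_{\mathrm{all}}$ is the covariance matrix of all the loadings, then
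\[
(J+1)\mathbf S_{\mathrm{all}}=J\mathbf S+\frac J{J+1}(\bmu_i-\bar\bmu)(\bmu_i-\bar\bmu)^\top.
\]
Hence $\lambda_{\min}(\mathbf S)\ge\gamma-4/J\ge\gamma/2$.

Apply Lemma~\ref{lem:count} to the loadings themselves, with $h=\gamma\eta/8$ and $k=\lceil4/\eps\rceil$. By \eqref{eq:N}, the share of exceptional units is at most $C_\gamma\,p_\eta(\eps)$. Any other unit $i$ has a weight $\w\in\Ho$ with $\max_jw_j\le1/k$ and $\|\bb_i(\w)\|\le h$. In particular, $k\le J$. Define
\[
\tilde w_j=w_j+J^{-1}(\bmu_j-\bar\bmu)^\top\mathbf S^{-1}\bb_i(\w).
\]
The corrections sum to zero and add $\bb_i(\w)$ to the weighted average of the loadings, so $\bb_i(\tilde\w)=0$. Each correction is at most $4h/(\gamma J)=\eta/(2J)$ in absolute value. Thus $-C_{\mathrm L}\le\tilde w_j\le1$, which gives $\tilde\w\in\calH$. Finally, $\|\tilde\w\|\le k^{-1/2}+J^{-1/2}\le2k^{-1/2}\le\sqrt\eps$.

\medskip
\emph{Part (ii).}
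Assume that $\eta\le h_0/8$, and put $a=h_0/(8\eta)\ge1$. Apply Lemma~\ref{lem:construction} to the matrix $a^2\mathbf I_F$, which gives $N\ge c\eta^{-(F-1)/2}$. Place the units at these points as in Appendix~\ref{sec:lower}, with $k=\lceil1/(16\eps)\rceil$. The loadings are $c$-nondegenerate, and by \eqref{eq:share} the share of outer units is at least $c\,p_\eta(\eps)$.

Let $i$ be an outer unit at $m_s$, and let $\w\in\calH$. Denote by $\theta$ the total weight on the $k$ controls at $m_s$. For every other control, $g_j=a\,u_s^\top(m_s-\bmu_j)$ lies in $[h_0,2a]$. Summing over these controls,
\[
a\,u_s^\top\bb_i(\w)=h_0(1-\theta)+\sum_jw_j(g_j-h_0)\ge h_0(1-\theta)-2a\eta=h_0\big(\tfrac34-\theta\big).
\]
If $\theta\le1/2$, then $\|\bb_i(\w)\|\ge h_0/(4a)=2\eta$. If $\theta>1/2$, then $\|\w\|^2\ge\theta^2/k\ge\eps/4$. \qed

\medskip
\emph{Corollary~\ref{cor:negative}.}
Suppose that $C_{\mathrm L}J^{(F+1)/(F-1)}\to\infty$. Replacing $C_{\mathrm L}$ by $\min\{C_{\mathrm L},1/J\}$ preserves this limit and can only shrink $\calH$. Then $p_\eta(\eps)\to0$ for each fixed $\eps$, and part (i) gives $\inf_{\w\in\calH}G_I(\w;\Q)\pto0$ for every sequence $\Q$.

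Conversely, suppose that $C_{\mathrm L}\le MJ^{-(F+1)/(F-1)}$ along a subsequence, for some $M>0$. Enlarging $\calH$, we may assume equality. Then $\eta\to0$ and $p_\eta(1)=\min\{1,M^{-(F-1)/2}\}$. Apply part (ii) with $\eps=1$ and take $\Q=\eta^{-2}\mathbf I_F$. It follows that $\inf_{\w\in\calH}G_I(\w;\Q)\ge1/4$ with probability bounded away from zero. \qed

\end{document}
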